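# Privately Known Externalities and Evolutionary Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study evolutionary implementation when the planner does not know the externalities. Each agent in a continuum has an outside option. Her payoffs to the other actions are arbitrary, privately known Lipschitz functions of aggregate behavior, with no separability or concavity assumed. The planner observes only the distribution of actions and can only post anonymous prices. We prove that a single history dependent price policy drives long run average welfare to its first best level. The result allows unknown, type specific revision rules. Besides uniform regularity bounds, it requires that agents switch only to better actions, that they move to best responses at positive rates, and that they take up very large subsidies at speeds which are independent of the state and not all equal. The proof shows that the aggregate response to price changes reveals the distribution of payoffs at every action distribution. If instead play is always in equilibrium, no price policy can guarantee even approximate efficiency.

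JEL Classification Numbers: C72, C73, D62, D82, R48

## 1. Introduction

A traffic jam costs a courier more than it costs a tourist. A slow connection ruins a video call but goes unnoticed by someone sending mail. To set a corrective tax, a planner must add up losses like these, and they are known only to the people who bear them.

The planner might try to infer the losses by varying prices and watching demand. But equilibrium demand only reveals what the marginal user will pay, at the level of congestion at which she is marginal. The efficient toll depends on the harm done to inframarginal users, who stay on the road either way (cf. Spence (1975)). Nor can the planner tell whether demand slopes down because users differ or because they crowd one another. This is a version of Manski's (1993) reflection problem.

Sandholm (2005) proved that variable prices can lead myopic agents to efficient behavior even when the planner does not know their types. His theorem makes three assumptions about payoffs. The planner knows the externalities. Types enter additively, so that all agents value the externalities alike. Finally, total common payoffs are concave. Sandholm notes that direct revelation can do without the last two assumptions, but it requires the planner to collect reports and enforce assignments.

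In this paper, we drop all three assumptions. We require only that payoffs be bounded and Lipschitz, and that agents have an outside option whose payoff is unaffected by others. The planner still sees nothing but the action distribution, and he still charges the same price to everyone who chooses the same action. We allow him to remember what he has seen.

Agents revise their choices using rules that vary with their types and are unknown to the planner. Apart from regularity, we assume that they switch only to better actions and that they move to best responses at positive rates. We also assume that when one action carries a very large subsidy, each agent moves to it at a speed that does not depend on the state, and that these speeds are not all equal.

Our main theorem provides a price policy, depending on nothing but the number of actions, under which long run average welfare is first best in every such economy. It is the agents' slow adjustment that makes this possible. We show that if play is always in equilibrium, no price policy can guarantee even approximate efficiency.

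The core of the paper is an identification theorem. Imagine that the planner could freeze the externalities at a chosen level while the agents adjusted to a price vector. Their final choices would reveal the whole demand system at that level, including the valuations of inframarginal agents. This experiment is infeasible, since adjustment changes the externalities. The planner can hold aggregate behavior fixed by interleaving his prices with large subsidies, but the subsidies reshuffle the agents and so contaminate the measurement. We prove that any dispersion in speeds, however small, allows the contamination to be removed exactly.

Our theorem does not contain Sandholm's. Our class of dynamics is narrower, our policy uses memory and occasional large prices, and play is nearly efficient at most dates rather than at all late dates. We show that the theorem fails for his full class of dynamics, and that with three or more actions, convergence cannot be guaranteed. If the planner has prior bounds on the primitives, however, a finite trial period followed by a fixed price scheme yields approximate efficiency from some date onward.

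Earlier work gives the planner more information or more instruments. Sandholm (2007) removes concavity using stochastic stability, but keeps known externalities and additive types. Bandhu and Lahkar (2021) deal with multiple equilibria by turning to dominant strategy implementation. In Lahkar and Mukherjee (2021), Maheshwari et al. (2024), and Vasileiou, Zhang, and Zhang (2026), the planner can evaluate the current marginal externality or marginal social cost. Fujishima (2025) allows heterogeneous values of time and aggregate observations, but his planner knows the distribution of preferences. Zhang et al. (2025) learn an unknown finite game from no-regret players using individual payments, signals, and observations. Wager and Xu (2021) estimate equilibrium effects by randomizing payments across individuals.

We borrow several ideas. The role of the outside option is that of Mäler's (1974) weak complementarity condition. Manski (1993) already observed that data gathered out of equilibrium can help to identify social effects. Using one signal to move systems with dispersed parameters in different ways is the theme of ensemble control (Li and Khaneja (2006)), and recovering heterogeneous rates from a mixture of exponentials is standard in duration analysis (Heckman and Singer (1984)). Our planner selects the simplest model that fits his data, in the manner of Gold (1967), and then prices toward a target, in the spirit of Baumol and Oates (1971).

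Section 2 presents the model, and Section 3 states the implementation theorem. Section 4 proves it. Sections 5 and 6 contain extensions and applications. Section 7 gives the impossibility results, and Section 8 concludes.

## 2. The Model

### 2.1 Population Games

A unit mass of agents choose from $S=\{0,1,\dots,n-1\}$, where $n\ge2$ and $0$ is the outside option. The set of action distributions is the simplex $X$, with vertices $e_i$. We write distributions as row vectors. The symbol $|\cdot|$ denotes the $\ell^1$ norm for distributions and the maximum norm for payoff and price vectors.

An agent of type $\theta$ obtains payoff $U_{\theta,i}(x)-p_i$ from action $i$ when the action distribution is $x$ and the price vector is $p\in\mathbf R^S$. Types are distributed according to a probability measure $\mu$, which need not have finite support. We assume that for some positive integer $m$, all types satisfy

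**(P)** $\quad U_{\theta,0}\equiv0,\qquad |U_\theta(x)|\le m,\qquad |U_\theta(x)-U_\theta(y)|\le m|x-y|.$

Externalities may therefore be positive for some agents and negative for others.

A *population state* is a measurable map $z$ that assigns each type a distribution $z_\theta\in X$. We give the set $Z_\mu$ of states the $L^1(\mu)$ norm $\|\cdot\|$. The action distribution at $z$ is $x(z)=\int z_\theta\,d\mu$.

### 2.2 Evolutionary Dynamics

We describe behavior using revision protocols (see Sandholm (2010) and, for heterogeneous populations, Zusai (2018)). A type $\theta$ agent with net payoff vector $\pi$ switches from $i$ to $j\ne i$ at rate $\rho_{\theta,ij}(\pi,x)\ge0$. Let $Q_\theta(x,p)$ be the matrix with off-diagonal entries $\rho_{\theta,ij}(U_\theta(x)-p,x)$ and zero row sums. The state evolves according to

**(D)** $\quad\dot z_\theta=z_\theta\,Q_\theta(x(z),p).$

Each type has a *speed* $\lambda_\theta\in[1/m,m]$, and the population has a common exponent $\gamma\in[0,m]$. We impose five conditions, the first four on every type.

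**(LC)** For each $r\ge1$, $\rho_{\theta,ij}$ is Lipschitz with constant $mr^m$ on $\{|\pi|\le r\}\times X$.

**(BR)** If $\pi_j\le\pi_i$, then $\rho_{\theta,ij}(\pi,x)=0$.

**(LS)** For all $L\ge1$, $k\in S$, and $x\in X$,
$$\big|L^{-\gamma}\rho_{\theta,ij}(U_\theta(x)+Le_k,x)-\lambda_\theta1_{\{j=k\}}\big|\le mL^{-1/m}.$$

**(NC)** For each $\eta>0$ there is a $c(\eta)>0$, common to all types, such that $\rho_{\theta,ij}(\pi,x)\ge c(\eta)$ whenever $\pi_j=\max_l\pi_l\ge\pi_i+\eta$.

**(HS)** The speed $\lambda_\theta$ is not $\mu$-almost surely constant.

Condition (LC) is Lipschitz continuity. The *better reply* condition (BR) and the *noncomplacency* condition (NC) are individual versions of Sandholm's (2005) positive correlation and noncomplacency. They imply his conditions, since they make
$$\dot z_\theta\cdot\pi=\sum_{i\ne j}z_{\theta,i}\,\rho_{\theta,ij}\,(\pi_j-\pi_i)\tag{1}$$
strictly positive unless type $\theta$ plays only best responses, in which case $\dot z_\theta=0$.

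The *large subsidy* condition (LS) says that when one action is made overwhelmingly attractive, agents move straight to it, at rates that no longer depend on the state. It concerns only behavior under extreme incentives. The *heterogeneous speeds* condition (HS) says that some agents react more quickly than others. Speeds may be correlated with payoffs in any way.

The leading example is the Smith (1984) protocol $\rho_{\theta,ij}=\lambda_\theta[\pi_j-\pi_i]_+$, for which $\gamma=1$. An example with bounded rates and $\gamma=0$ is
$$\rho_{\theta,ij}=\frac{\lambda_\theta[\pi_j-\pi_i]_+}{1+\sum_l[\pi_l-\pi_i]_+}.$$
Either can be altered freely on a bounded set of payoff vectors, type by type, as long as (LC), (BR), and (NC) are preserved. Our class excludes the best response dynamic, which is discontinuous, and the Brown-von Neumann-Nash dynamic, under which agents respond to the average payoff of their own type.

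From now on we identify a type with the list $(U_\theta,\rho_\theta,\lambda_\theta,\gamma)$. Let $\Theta_m$ be the set of lists satisfying (P), (LC), (BR), and (LS) with bound $m$. These conditions are closed under locally uniform convergence, and (BR) gives $\rho_\theta(0,x)=0$. Hence $\Theta_m$ is a compact metrizable space by the Arzelà-Ascoli theorem. Let $M_m$ be the set of probability measures on $\Theta_m$ under which $\gamma$ is constant. The sets $M_m$ are weakly compact and increasing in $m$.

An *economy* is an element of $M=\bigcup_mM_m$. It is *admissible* if it also satisfies (NC) and (HS).

**Proposition 2.1:** *Let $\mu\in M_m$. Suppose that prices follow a bounded, piecewise continuous path, or are a Lipschitz function of $x$. Then* (D) *has a unique solution from each initial state. Two solutions whose price paths are bounded by $r$ satisfy*
$$\|z_t-z_t'\|\le C\Big(\|z_0-z'_0\|+\int_0^t|p_s-p'_s|\,ds\Big),$$
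*where $C$ depends only on $n$, $m$, $r$, and $t$.*

Proofs of this proposition and of the two lemmas in the next section are in the Appendix.

## 3. Evolutionary Implementation

### 3.1 The Planner's Problem

The planner knows the number of actions. He does not know $\mu$, $m$, $\gamma$, or $c(\cdot)$. He wants to maximize total utility,
$$\overline U(z)=\int z_\theta\cdot U_\theta(x(z))\,d\mu.$$
Define
$$W_\mu(x)=\sup\{\overline U(z):x(z)=x\},\qquad \overline U^*_\mu=\sup_{x\in X}W_\mu(x).$$
A state is *$\varepsilon$-efficient* if $\overline U(z)\ge\overline U_\mu^*-\varepsilon$. Efficiency requires both the right action distribution and the right sorting of agents over actions.

**Lemma 3.1:** *If $\mu\in M_m$, then*
$$W_\mu(x)=\min_{|p|\le m}\Big(\int\max_i\big(U_{\theta,i}(x)-p_i\big)\,d\mu+p\cdot x\Big).$$
*The function $W_\mu$ is Lipschitz, and $\mu\mapsto W_\mu$ is continuous from $M_m$ to $C(X)$ with the uniform norm.*

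In particular, $W_\mu(x)$ depends only on the distribution of the payoff vector $U_\theta(x)$.

### 3.2 Price Policies and Long Run Implementation

A *price scheme* is a Lipschitz map $P:X\to\mathbf R^S$. A *price policy* divides time into periods, finitely many in any bounded interval. It selects a price scheme for each period as a function of the action distributions observed earlier. Thus a policy treats all agents alike and uses no individual data.

A policy *implements efficiency in the long run* in economy $\mu$ if, for every initial state and every $\varepsilon>0$,
$$\lim_{T\to\infty}\frac1T\,\mathrm{Leb}\{t\le T:z_t\text{ is }\varepsilon\text{-efficient}\}=1.$$
Since payoffs are bounded, this is equivalent to $\frac1T\int_0^T\overline U(z_t)\,dt\to\overline U^*_\mu$.

### 3.3 The Universal Price Policy

A *trial* $\tau$ is a finite list of price vectors, each to be posted for a specified duration. The *response* $R_\mu(\tau)\in X$ is the action distribution at the end of the trial when all agents start at the outside option. Let $\tau_1,\tau_2,\dots$ enumerate the trials with rational prices and durations.

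**Lemma 3.2:** *(i) $R_\mu(\tau)$ is continuous in $\mu\in M_m$, and is continuous in the prices and durations of $\tau$.*

*(ii) Given $m$, $\tau$, and $\delta>0$, there are a subsidy to the outside option and a length of time with the following property. For every $\mu\in M_m$ and every initial state, paying this subsidy for this long and then running $\tau$ leads to an action distribution within $\delta$ of $R_\mu(\tau)$.*

For a target $\xi\in X$ and a number $K\ge1$, define the price scheme
$$P^{\xi,K}(x)=K(x-\xi).$$

The *universal policy* proceeds in rounds $k=1,2,\dots$, each with three steps.

1. *Survey.* Run $\tau_1,\dots,\tau_k$, preceding each by the subsidy from Lemma 3.2(ii) for $m=k$ and $\delta=1/k$. Record the $k$ final action distributions. The length $s_k$ of this survey is fixed in advance.
2. *Estimation.* Find the least $m\le k$ for which some $\hat\mu_k\in M_m$ has responses within $1/k$ of all $k$ records. Select such a $\hat\mu_k$, and let $\xi_k$ maximize $W_{\hat\mu_k}$. If there is no such $m$, let $\xi_k=e_0$.
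3. *Pricing.* Impose $P^{\xi_k,k}$ for $T_k=k(k+s_{k+1})$ units of time.

**Theorem 3.3 (Long Run Implementation):** *The universal policy implements efficiency in the long run in every admissible economy.*

## 4. Analysis

### 4.1 Identification

A special case shows why disequilibrium behavior is informative. Suppose that all agents use the Smith protocol with the same speed $\lambda$, and that the outside option receives a subsidy of $L\ge m$. An agent playing $i\neq0$ then opts out at rate $\lambda(L-U_{\theta,i}(x))$, and nobody opts in. Therefore
$$\dot x_0=\lambda\big(L(1-x_0)-\overline U(z)\big).\tag{2}$$
The rate of exit measures total utility, including that of the inframarginal agents.

This calculation fails when protocols are unknown and heterogeneous. An agent may be slow to leave because she values her action highly, or simply because she is slow. The next theorem shows that aggregate data can nevertheless separate payoffs from protocols.

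**Theorem 4.1 (Identification):** *Let $\mu$ be admissible, and let $\tilde\mu$ be any economy. If $R_\mu(\tau_j)=R_{\tilde\mu}(\tau_j)$ for all $j$, then for every $x\in X$, the vector $U_\theta(x)$ has the same distribution under $\mu$ as under $\tilde\mu$. Consequently, $W_\mu=W_{\tilde\mu}$.*

We do not assume that $\tilde\mu$ is admissible, because limits of the planner's estimates need not be.

Fix two economies with the same responses to all $\tau_j$, and choose $m$ so that both lie in $M_m$. By Lemma 3.2(i), they have the same responses to all trials. Consider the pairs $\mathbf z=(z,\tilde z)$ obtained by starting both economies at the outside option and running a common trial. Let $\mathcal R$ be the closure of this set in $Z_\mu\times Z_{\tilde\mu}$. Then
$$x(z)=x(\tilde z)\quad\text{for all }\mathbf z\in\mathcal R.\tag{3}$$
By Proposition 2.1, posting any price vector for any length of time maps $\mathcal R$ into itself.

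We perform operations on pairs component by component. A function of $\theta$ alone, such as $\lambda$ or a constant, is treated as a pair with identical components.

The first lemma shows that large subsidies move agents in a way that does not involve their payoffs.

**Lemma 4.2:** *If $\mathbf z\in\mathcal R$, $y\in X$, and $t\ge0$, then $y+e^{-\lambda t}(\mathbf z-y)\in\mathcal R$. Moreover, every constant state $y\in X$ is in $\mathcal R$.*

We call this operation a *reset toward $y$ for time $t$*.

*Proof:* Post the price vector $-Le_k$ in economy $\mu$ for time $tL^{-\gamma}$. By (LS), the equation (D) in rescaled time converges as $L\to\infty$ to
$$\dot z_\theta=\lambda_\theta(e_k-z_\theta),$$
uniformly in $\theta$ and in the state. The final state therefore converges uniformly to $e_k+e^{-\lambda_\theta t}(z_\theta-e_k)$.

The two economies have the same exponent. Suppose, say, that $\gamma>\tilde\gamma$, and run this trial from the outside option with $k=1$ and $t=1$. Then $x_1$ tends to $\int(1-e^{-\lambda_\theta})\,d\mu>0$ in $\mu$. It tends to $0$ in $\tilde\mu$, where all rates are $O(L^{\tilde\gamma})$. This contradicts (3). Since $\mathcal R$ is closed, the first claim follows for $y=e_k$.

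For general $y$, reset toward each $e_k$ in turn for time $y_kh$. The composition differs from a reset toward $y$ for time $h$ by $O(h^2)$, uniformly. Resets are nonexpansive, so repeating this cycle $N$ times with $h=t/N$ gives a total error of $O(1/N)$. Letting $N\to\infty$ proves the first claim, and letting $t\to\infty$ proves the second. ■

Call a pair $(f,\tilde f)$ of bounded scalar, vector, or matrix valued functions *balanced* if
$$\int\psi(\lambda_\theta)f_\theta\,d\mu=\int\psi(\lambda_\theta)\tilde f_\theta\,d\tilde\mu\quad\text{for every continuous }\psi:[1/m,m]\to\mathbf R.$$
Balance is preserved by linear combinations, by uniform limits, and by multiplication by continuous functions of $\lambda$.

**Lemma 4.3:** *Speeds have the same distribution in the two economies, and every $\mathbf z\in\mathcal R$ is balanced.*

*Proof:* By Lemma 4.2 and (3), for all $y\in X$ and $t\ge0$,
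$$\int e^{-\lambda_\theta t}(z_\theta-y)\,d\mu=\int e^{-\lambda_\theta t}(\tilde z_\theta-y)\,d\tilde\mu.$$
By the Stone-Weierstrass theorem, the functions $\lambda\mapsto e^{-\lambda t}$ span a dense subspace of $C([1/m,m])$. Hence $\mathbf z-y$ is balanced. Subtracting this statement for two values of $y$ shows that constants are balanced, which is the first claim. It follows that $\mathbf z$ is balanced. ■

So far we have used neither (NC) nor (HS).

Now fix a price vector $p$ and a distribution $\xi$ with strictly positive components. Write $Q_\theta=Q_\theta(\xi,p)$. The matrix $e^{tQ_\theta}$ describes how type $\theta$ would adjust to $p$ if the externalities were frozen at $\xi$. The next lemma recovers the average outcome of this infeasible experiment, one power of $Q$ at a time. Let $\mathcal R_\xi=\{\mathbf z\in\mathcal R:x(z)=\xi\}$.

**Lemma 4.4:** *If $\mu$ satisfies* (HS)*, then for every $k\ge0$:*

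*$(a_k)$ $\mathbf zQ^k$ is balanced for all $\mathbf z\in\mathcal R_\xi$;*

*$(b_k)$ $Q^k$ is balanced.*

*Proof:* Lemma 4.3 gives $(a_0)$. We proceed by induction.

*Step 1: $(a_k)$ implies $(b_k)$.* The constant state $\xi$ is in $\mathcal R_\xi$, so $\xi Q^k$ is balanced.

Let $v$ be a small vector whose components sum to zero, and let $\alpha_t=\int e^{-\lambda_\theta t}d\mu$. Start from the constant state $\xi+(1-\alpha_t)v$, and reset toward $\xi-\alpha_tv$ for time $t$. The result is
$$\xi+(e^{-\lambda t}-\alpha_t)v\in\mathcal R_\xi.$$
Here slow and fast agents are displaced in opposite directions, while the aggregate is $\xi$. By $(a_k)$, the pair $(e^{-\lambda t}-\alpha_t)vQ^k$ is balanced. We use this for $t=1$ and $t=2$, together with the identity
$$(e^{-\lambda}+\alpha_1)(e^{-\lambda}-\alpha_1)-(e^{-2\lambda}-\alpha_2)=\alpha_2-\alpha_1^2.$$
The right side is the variance of $e^{-\lambda_\theta}$, which is positive by (HS). Hence $vQ^k$ is balanced. Since $\xi$ and the vectors $v$ span $\mathbf R^S$, we obtain $(b_k)$.

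*Step 2: $(a_k)$ and $(b_k)$ imply $(a_{k+1})$.* Fix $\mathbf z\in\mathcal R_\xi$. Every component of $\int\lambda_\theta z_\theta\,d\mu\ge\xi/m$ is positive. We can therefore choose $\beta>0$ so small that
$$y=\frac{\int\lambda_\theta z_\theta\,d\mu-\beta\int z_\theta Q_\theta\,d\mu}{\int\lambda_\theta\,d\mu}$$
has positive components.

Post $p$ for time $\beta h$. By (3), both economies start with action distribution $\xi$. The resulting pair is thus
$$\mathbf z'=\mathbf z+\beta h\,\mathbf zQ+O(h^2),$$
uniformly in $\theta$. Define
$$y_h=\frac{\int(1-e^{-\lambda_\theta h})z'_\theta\,d\mu+\xi-x(z')}{\int(1-e^{-\lambda_\theta h})\,d\mu}.$$
The components of $y_h$ sum to one, and $y_h\to y$ as $h\to0$. So $y_h\in X$ for small $h$. Resetting toward $y_h$ for time $h$ yields
$$\mathbf z''=\mathbf z'+(1-e^{-\lambda h})(y_h-\mathbf z').$$
The definition of $y_h$ gives $x(z'')=\xi$, so $\mathbf z''\in\mathcal R_\xi$.

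By $(a_k)$, the pair $h^{-1}(\mathbf z''-\mathbf z)Q^k$ is balanced. So is its uniform limit as $h\to0$, namely
$$\beta\,\mathbf zQ^{k+1}+\lambda\,yQ^k-\lambda\,\mathbf zQ^k.$$
The second term is balanced by $(b_k)$, and the third by $(a_k)$. Therefore $\mathbf zQ^{k+1}$ is balanced. ■

*Proof of Theorem 4.1:* The matrices $Q_\theta$ are uniformly bounded, so summing the exponential series in Lemma 4.4 gives
$$\int e^{tQ_\theta}\,d\mu=\int e^{tQ_\theta}\,d\tilde\mu\quad\text{for all }t\ge0.\tag{4}$$

By Fubini's theorem, Lebesgue almost every $p$ is such that almost all types in both economies have a unique best response at $(\xi,p)$. Fix such a $p$. Let $D_i$ and $\tilde D_i$ be the masses of types whose best response is $i$.

If $i$ is the best response of type $\theta$, then row $i$ of $Q_\theta$ vanishes by (BR), so $(e^{tQ_\theta})_{ii}=1$. In economy $\mu$, condition (NC) ensures that every other action $j$ leads to $i$ at a positive rate, so $(e^{tQ_\theta})_{jj}\to0$. Thus (4) and bounded convergence yield
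$$D_i=\lim_{t\to\infty}\int(e^{tQ_\theta})_{ii}\,d\mu=\lim_{t\to\infty}\int(e^{tQ_\theta})_{ii}\,d\tilde\mu\ge\tilde D_i.$$
Both $D$ and $\tilde D$ sum to one, so they are equal.

In particular, the set $\{\theta:U_{\theta,i}(\xi)<p_i-p_0\text{ for all }i\ne0\}$ has the same mass in the two economies for almost every $p$. The distribution functions of $(U_{\theta,i}(\xi))_{i\ne0}$ therefore agree almost everywhere, and so the distributions coincide. Continuity of payoffs extends this to boundary points of $X$. Lemma 3.1 then gives $W_\mu=W_{\tilde\mu}$. ■

### 4.2 Steering

Having found a good action distribution, the planner must bring it about and sort the agents correctly. The scheme $P^{\xi,K}$ does not generally create a potential game. We show that it traps the action distribution near $\xi$, where the game is close enough to a potential game for our purposes.

**Proposition 4.5:** *Let $\mu\in M_m$ satisfy* (NC)*, and let $\varepsilon>0$. There is a $K_0$, depending only on $n$, $m$, $c(\cdot)$, and $\varepsilon$, such that for all $K\ge K_0$ and $\xi\in X$, every solution under $P^{\xi,K}$ satisfies*
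$$|x(z_t)-\xi|\le\varepsilon\quad\text{and}\quad\overline U(z_t)\ge W_\mu(\xi)-\varepsilon\qquad\text{for all }t\ge K.$$

*Proof:* Write $x=x(z)$, $d=x-\xi$, and $\pi_\theta=U_\theta(x)-Kd$. Below, $C$ denotes constants that depend only on $n$ and $m$.

*Step 1: The action distribution.* Let $b=2m/K$, and define
$$\Psi=\max_{I\subseteq S}\Big(\sum_{i\in I}d_i-b\,\#I\,(n-\#I)\Big)\in[0,1].$$
Suppose that $\Psi>0$. Let $I$ be a maximizer and $q=\#I$, so that $0<q<n$. Neither deleting an element of $I$ nor adding one can increase the maximand. Hence
$$d_i\ge b(n-2q+1)\ \text{ for }i\in I,\qquad d_j\le b(n-2q-1)\ \text{ for }j\notin I.$$
Each action in $I$ is thus at least $2bK=4m$ more expensive than each action outside $I$. So for every type, $\pi_{\theta,j}-\pi_{\theta,i}\ge2m\ge1$ whenever $i\in I$ and $j\notin I$.

By (BR), nobody enters $I$. By (NC), everyone in $I$ leaves it at rate at least $c(1)$. Therefore
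$$\frac{d}{dt}\sum_{i\in I}d_i\le-c(1)\sum_{i\in I}x_i\le-c(1)\Psi.$$
As this holds for every maximizer, the right derivative of $\Psi$ is at most $-c(1)\Psi$ whenever $\Psi>0$. It follows that $\Psi_t\le e^{-c(1)t}$. For $t\ge t_1=(\log K)/c(1)$, we obtain
$$|d|=2\max_I\sum_{i\in I}d_i\le\frac{2+mn^2}{K}.\tag{5}$$
From time $t_1$ on, prices are thus bounded independently of $K$, and so $\|\dot z\|\le C$.

*Step 2: Sorting.* Let $t\ge t_1$, and define
$$\ell=W_\mu(\xi)-\int z_\theta\cdot U_\theta(\xi)\,d\mu+\frac K2\,d\cdot d,\qquad G=\int\Big(\max_j\pi_{\theta,j}-z_\theta\cdot\pi_\theta\Big)d\mu.$$
For any $z'$ with $x(z')=\xi$,
$$G\ge\int(z'_\theta-z_\theta)\cdot\pi_\theta\,d\mu=\int(z'_\theta-z_\theta)\cdot U_\theta(x)\,d\mu+K\,d\cdot d.$$
Taking the supremum over $z'$ and using (P) and (5) gives $G\ge\ell-C/K$.

Set $\eta=\varepsilon/2$. By (1), (BR), and (NC), we have $\int\dot z_\theta\cdot\pi_\theta\,d\mu\ge c(\eta)(G-\eta)$. Consequently,
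$$\dot\ell=-\int\dot z_\theta\cdot\pi_\theta\,d\mu+\int\dot z_\theta\cdot\big(U_\theta(x)-U_\theta(\xi)\big)\,d\mu\le-c(\eta)\Big(\ell-\eta-\frac CK\Big)+\frac CK.$$
Now $\ell\le C$ at time $t_1$, and $W_\mu(\xi)-\overline U(z)\le\ell+C/K$. Integrating, we find that
$$W_\mu(\xi)-\overline U(z_t)\le\eta+\frac CK+\frac{C}{Kc(\eta)}+Ce^{-c(\eta)(t-t_1)}.$$
For large $K$ we have $t_1\le K/2$, and both this bound and (5) are at most $\varepsilon$ for all $t\ge K$. ■

### 4.3 The Proof of the Implementation Theorem

Let $\mu\in M_m$ be admissible, and fix an initial state. In each round $k\ge m$, the true economy fits the records to within $1/k$. The planner's estimate therefore exists, lies in $M_m$, and satisfies
$$|R_{\hat\mu_k}(\tau_j)-R_\mu(\tau_j)|\le2/k\quad\text{for all }j\le k.$$
By Lemma 3.2(i), any limit point $\tilde\mu$ of the estimates has the same responses as $\mu$. Theorem 4.1 then gives $W_{\tilde\mu}=W_\mu$. Since $M_m$ is compact, Lemma 3.1 implies that $W_{\hat\mu_k}\to W_\mu$ uniformly. Hence $W_\mu(\xi_k)\to\overline U^*_\mu$.

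Fix $\varepsilon>0$. By Proposition 4.5, for all large $k$ the state is $\varepsilon$-efficient throughout the pricing step of round $k$, except perhaps for the first $k$ units of time. If date $T$ falls in round $k+1$, the fraction of $[0,T]$ during which the state is not $\varepsilon$-efficient is thus at most
$$\frac{B+\sum_{j\le k+1}(s_j+j)}{\sum_{j\le k}T_j},$$
where $B$ does not depend on $k$. This ratio tends to zero, because $(s_{j+1}+j+1)/T_j\to0$ and $\sum_j T_j=\infty$. Theorem 3.3 follows. ■

## 5. Extensions

### 5.1 Finite Trial Periods and Measurement Error

The universal policy experiments forever because the planner has no bounds on the economy. With such bounds, a single survey yields approximate efficiency, and its records need not be exact.

Fix $m$, a function $c(\cdot)$, and $\sigma>0$. Let $A$ be the set of economies in $M_m$ that satisfy (NC) with this function and whose speeds have variance at least $\sigma$.

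**Theorem 5.1:** *For each $\varepsilon>0$, there are a finite schedule of prices, a tolerance $\delta>0$, and numbers $K$ and $T$ with the following property. From finitely many observations of the action distribution during the schedule, each with error at most $\delta$, the planner can choose a target $\xi$ such that if he then imposes $P^{\xi,K}$ permanently, $z_t$ is $\varepsilon$-efficient for all $t\ge T$. This holds for every $\mu\in A$ and every initial state.*

*Proof:* The set $A$ is closed in $M_m$, hence compact, and its members are admissible. We claim that for some $J$ and $\delta>0$, any $\mu,\hat\mu\in A$ whose responses to $\tau_1,\dots,\tau_J$ differ by at most $4\delta$ satisfy $\max_x|W_\mu(x)-W_{\hat\mu}(x)|\le\varepsilon/4$. If not, take counterexamples with $J\to\infty$ and $\delta\to0$, and pass to a convergent subsequence. By Lemmas 3.1 and 3.2, the limit contradicts Theorem 4.1.

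The schedule runs these $J$ trials, each prepared to accuracy $\delta$ as in Lemma 3.2(ii). The planner picks any $\hat\mu\in A$ that fits the observations to within $2\delta$, as the true economy does. He lets $\xi$ maximize $W_{\hat\mu}$. Then $W_\mu(\xi)\ge\overline U^*_\mu-\varepsilon/2$. Applying Proposition 4.5 with $\varepsilon/2$ provides $K$ and $T$ that work for all of $A$. ■

### 5.2 Equal Speeds

Condition (HS) rules out the familiar case in which everyone follows the same Smith protocol. Equation (2) lets us cover this case as well.

**Theorem 5.2:** *There is a single price policy that implements efficiency in the long run in every admissible economy and in every economy whose agents all use the Smith protocol with a common speed.*

*Proof:* Let $M_m'$ consist of the economies in $M_m$ that either have speeds with variance at least $1/m$ or are common speed Smith economies. These sets are compact and increasing, and each economy in the statement lies in one of them. Use $M'_m$ in place of $M_m$ in the estimation step. The argument of Section 4.3 then applies, provided that $W_\mu=W_{\tilde\mu}$ whenever $\mu$ is a common speed Smith economy and $\tilde\mu\in M'_m$ has the same responses.

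In that case, Lemma 4.3 shows that $\tilde\mu$ has the same constant speed, and so is also a Smith economy. By (2) and (3), the two components of any pair in $\mathcal R$ have the same total utility.

Run $P^{\xi,K}$ in $\mu$ from the outside option, and apply the resulting price path to $\tilde\mu$. This path can be approximated by trials, so $(z_t,\tilde z_t)\in\mathcal R$ by Proposition 2.1. For large $K$ and $t=K$, Proposition 4.5 gives $|x(z_t)-\xi|\le\varepsilon$ and
$$W_{\tilde\mu}(x(z_t))\ge\overline U(\tilde z_t)=\overline U(z_t)\ge W_\mu(\xi)-\varepsilon.$$
Letting $\varepsilon\to0$ yields $W_{\tilde\mu}\ge W_\mu$. The reverse inequality follows by symmetry. ■

### 5.3 Outside Parties

Suppose that the planner wants to maximize $\overline U(z)+\overline U^O(x(z))$, where $\overline U^O$ is a known continuous function describing effects on outside parties. He need only let $\xi_k$ maximize $W_{\hat\mu_k}+\overline U^O$. Since Proposition 4.5 also keeps $x(z_t)$ near $\xi_k$, the proof of Theorem 3.3 goes through for this objective.

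## 6. Applications

### 6.1 Highway Congestion

Consider commuters traveling between two towns. Each action $i\ne0$ specifies a route and a departure time $t_i$, and yields a travel time $d_i(x)$. Let
$$U_{\theta,i}(x)=v_{\theta,i}-a_\theta\,d_i(x)-g_\theta\big(t_i+d_i(x)\big).$$
Here $v_{\theta,i}$ is the value of the trip, $a_\theta$ is the value of time, and $g_\theta$ is the cost of arriving early or late. The last two terms fall outside the additively separable model.

Condition (P) holds if these primitives are uniformly bounded and Lipschitz. So if drivers' protocols meet the conditions of Section 2.2, tolls and traffic counts suffice to attain the first best in the long run. The planner need not know the values of time, the schedule preferences, or even the travel time functions.

Dispensing with concavity matters even when values of time are equal. Take Sandholm's model with two departure times and one street, with delay function $u\mapsto u^2$ and spillover function $u\mapsto u$. If $u$ agents leave early and $v$ leave late, total delay is $u^3+v(u+v)^2$. At $u=0$, the determinant of its Hessian is $-4v^2$. Total common payoffs are therefore not concave, contrary to Proposition 6.3 in the June 2004 version of his paper.

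### 6.2 Computer Networks

Suppose that two activities with equal bandwidth share a pipeline for one period. Let their delay costs at utilization $u$ be $u$ and $3u$. Total delay costs are $(x_1+3x_2)(x_1+x_2)$, which is strictly concave in the direction $(2,-1)$. So total common payoffs again fail to be concave, contrary to Proposition 6.5 in the same version.

Thus, the differences in sensitivity to delay that motivate this application can put it beyond the reach of the concavity condition. Theorem 3.3 covers it under the conditions of Section 2.2, and continues to do so when each user's delay costs are private information.

## 7. Comparison with Equilibrium Implementation

### 7.1 Two Indistinguishable Economies

Let $n=2$. Write $x$ for the mass of agents playing action 1, and $p$ for the toll $p_1-p_0$. Half of the agents are low types, whose payoff to action 1 is $1$. The rest are high types. In economy A, their payoff to action 1 is $4$. In economy B, it is
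$$v(x)=4-4\big[x-\tfrac12\big]_+.$$
Let $h$ and $l$ be the fractions of high and low types playing action 1, so that $x=(h+l)/2$.

**Proposition 7.1:** *(i) Under every price scheme, A and B have the same Nash equilibria.*

*(ii) Under every price scheme, the dynamic*
$$\dot h=(1-h)[v(x)-p]_+-h[p-4]_+,\qquad\dot l=2(1-l)[1-p]_+-2l[p-1]_+$$
*is admissible in the sense of Sandholm (2005) for both A and B.*

*(iii) At every state, the efficiency losses $\overline U^*-\overline U(z)$ in A and B sum to at least $1/2$.*

*Hence, under equilibrium play or under this dynamic, no price policy guarantees a long run average loss below $1/4$ in both economies.*

*Proof:* (i) If $x\le\frac12$, payoffs in the two economies coincide. At an equilibrium with $x>\frac12$, some low types play action 1, so $p\le1$. Since $v\ge2$, high types then strictly prefer action 1 in both economies.

(ii) The vector field is Lipschitz and leaves $[0,1]^2$ forward invariant. As $v\le4$, any type that moves does so toward an action that is strictly better in both economies. This gives positive correlation. A rest point with $x\le\frac12$ is a rest point of the Smith dynamic, and so is an equilibrium. At a rest point with $x>\frac12$ we have $l>0$. Then $\dot l=0$ implies that low types are optimizing and that $p\le1$, and $\dot h=0$ implies that $h=1$. This too is an equilibrium.

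(iii) For $x\le\frac12$, $W_A(x)=W_B(x)=4x$. For $x\ge\frac12$, $W_A(x)=\frac32+x$ and $W_B(x)=\frac52-x$. Thus $W_A+W_B\le4$, while the two maxima sum to $\frac92$.

Finally, by (i) and (ii), any path that a policy can produce in one economy can also be produced in the other. The conclusion follows from (iii). ■

If the agents in these economies instead follow Smith protocols with speeds 1 and 2, the universal policy attains the first best in both. Gradual adjustment thus makes implementable an objective that prices cannot implement in equilibrium.

### 7.2 The Role of the Assumptions

*7.2.1 Noncomplacency.* In each economy, the dynamic in Proposition 7.1(ii) comes from protocols that meet all of our conditions except (NC). The high types simply ignore gains smaller than $4-v(x)$ in one direction. Theorem 3.3 therefore becomes false if (NC) is weakened to the requirement that rest points be equilibria.

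*7.2.2 The outside option.* Adding the same function of $x$ to the payoffs of all actions leaves Smith dynamics unchanged, but can move the efficient state. Harm that no action avoids must be supplied to the planner separately, as in Section 5.3.

*7.2.3 The solution concept.* Without prior bounds, efficiency at most dates cannot be strengthened to convergence.

**Proposition 7.2:** *If $n\ge3$, no price policy ensures that $\overline U(z_t)\to\overline U^*_\mu$ in every admissible economy.*

*Proof:* Let agents follow Smith protocols with two different speeds, and let $U_{\theta,i}\equiv-1$ for $i\ne0$. Convergence to efficiency requires that $x(z_t)\to e_0$, so that $x_0\ge\frac12$ after some date. Up to that date the path of action distributions is Lipschitz, so its image is a closed null subset of $X$. Some open ball in $\{x_0<\frac12\}$ is therefore never visited.

To the payoff of each action $i\ne0$, add a Lipschitz function that vanishes outside this ball and equals $3$ at its center. The new economy is admissible, and its maximal total utility exceeds $1$. But the policy produces the same path as before, along which total utility tends to $0$. ■

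## 8. Conclusion

We showed that a planner can do without knowledge of externalities, without additive types, and without concavity, provided that agents have an outside option and adjust as described in Section 2.2. The information that corrective pricing needs is missing from equilibrium demand, but it is present in the way aggregate behavior moves when prices change.

This is a possibility result. The surveys use large subsidies, the identification argument inverts a mixture of exponentials, and the length of the trial period in Theorem 5.1 comes from compactness. We have not bounded the cost of learning, which may be high. We also do not know whether heterogeneous speeds can be dispensed with for general protocols, as they can for the Smith protocol.

## Appendix: Proofs Omitted from the Text

*The Proof of Proposition 2.1*

By (P), (LC), and the equality $\rho_\theta(0,x)=0$, the matrix $Q_\theta(x,p)$ is bounded and Lipschitz in $(x,p)$ on bounded sets of prices, uniformly over $\Theta_m$. It is also continuous in $\theta$.

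Given a continuous path of action distributions, (D) is for each type the forward equation of a Markov chain. It has a unique solution, which stays in $X$ and is measurable in $\theta$. Averaging over types yields a new path of action distributions. On a short time interval, this map between paths is a contraction in the uniform norm. Its fixed point gives the unique solution, and iterating extends it to all times.

Two solutions satisfy $\|\dot z-\dot z'\|\le C(\|z-z'\|+|p-p'|)$, so the estimate follows from Gronwall's inequality. ■

*The Proof of Lemma 3.1*

Fix $x$, and let $V(y)=\sup\{\int z_\theta\cdot U_\theta(x)\,d\mu:x(z)=y\}$. This function is concave, and $V(x)=W_\mu(x)$. Proportional reassignment turns a state with aggregate $y$ into one with aggregate $y'$ at distance $|y-y'|$, so $V$ is $m$-Lipschitz. It extends to the concave, $m$-Lipschitz function $y\mapsto\max_{y'\in X}(V(y')-m|y-y'|)$ on $\mathbf R^S$. Hence $V$ has a supergradient at $x$ of norm at most $m$.

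For every $p$,
$$V(x)-p\cdot x\le\max_{y\in X}\big(V(y)-p\cdot y\big)=\int\max_i\big(U_{\theta,i}(x)-p_i\big)\,d\mu,$$
with equality at a supergradient. This proves the formula.

The minimand is Lipschitz in $(x,p)$, uniformly over $M_m$. It is continuous in $\mu$ for each $(x,p)$. Weak convergence of economies therefore implies uniform convergence of the minimand on $X\times\{|p|\le m\}$. The remaining claims follow. ■

*The Proof of Lemma 3.2*

(i) Continuity in prices and durations follows from Proposition 2.1 and the boundedness of $\dot z$.

Let $\mu^k\to\mu$ in $M_m$, and let $x^k_t$ and $x_t$ be the paths of action distributions during the trial. For each $\theta\in\Theta_m$, let $\zeta_\theta(t)$ solve $\dot\zeta=\zeta Q_\theta(x_t,p_t)$ from $e_0$. It is continuous in $\theta$. By Gronwall's inequality, the corresponding solution driven by $x^k$ differs from it by at most $C\int_0^t|x^k_s-x_s|\,ds$. Hence
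$$|x^k_t-x_t|\le\Big|\int\zeta_\theta(t)\,d(\mu^k-\mu)\Big|+C\int_0^t|x_s^k-x_s|\,ds.$$
The first term is bounded and tends to zero for each $t$. A second application of Gronwall's inequality shows that $x_t^k\to x_t$.

(ii) Choose $L\ge m$ with $mL^{-1/m}\le1/(2m)$, and post $-Le_0$. By (BR), nobody leaves the outside option. By (LS), everyone else moves to it at rate at least $1/(2m)$. After time $t$, we therefore have $\|z-e_0\|\le2e^{-t/(2m)}$, whatever the economy in $M_m$ and the initial state. For large $t$, Proposition 2.1 gives the required accuracy. ■
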